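# Convex structures and ε^{2/3} boundary layers in optimal tracking with quadratic coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal trajectory tracking with a small control penalty $\varepsilon^2$. The unactuated state components obey linear equations forced by a quadratic polynomial of the actuated ones. The actuated equations may contain any continuous nonlinearity of at most quadratic growth, and an invertible input matrix depending on the unactuated components. The desired trajectory is piecewise continuous in its unactuated part and Lipschitz in its actuated part. For almost every reachable terminal state, the limit $\varepsilon\to0$ is a semidefinite program whose unactuated components can jump. The optimal cost exceeds its limit by $K\varepsilon^{2/3}+o(\varepsilon^{2/3})$, where $K$ is a sum of positive layer energies, one for each jump. The layers have width $\varepsilon^{2/3}$ and amplitude $\varepsilon^{-1/3}$. For a rigid body with two torques, asked to turn only about its third axis, the limit is total variation denoising of the desired spin. In an explicit case the layers solve the Schrödinger–Poisson equations.

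**Introduction.** Consider a rigid body with torques about two of its principal axes. The angular velocities $y_1,y_2$ about these axes and the spin $z$ about the third obey

$$I_1\dot y_1=(I_2-I_3)y_2z+u_1,\qquad I_2\dot y_2=(I_3-I_1)y_1z+u_2,\qquad \dot z=\kappa y_1y_2, \tag{1}$$

with $\kappa=(I_1-I_2)/I_3>0$. No torque acts on $z$, so one might expect $z$ to remain continuous however cheap the control is. But a pulse in $y$ of duration $\delta$ and height $\delta^{-1/2}$ changes $z$ by a finite amount, and its $L^2$ norm stays bounded as $\delta\to0$. A quadratic tracking cost therefore puts a finite price on a jump of $z$.

Löber [1,2] calls the unregularized optimal trajectory the *limit of realizability* of a desired trajectory. He computes it under a *linearizing assumption*: the directions of actuation are constant, and the unactuated equations are linear. Only the actuated components then jump, through layers of width $\varepsilon$ and Dirac kicks of the control, as in linear cheap control [3]. He states that this picture persists for all affine control systems.

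In this letter we ask what the limit of realizability is, and how it is approached, when the unactuated equations are quadratic in the actuated components. This is the critical growth, since under slower growth a bounded cost keeps the unactuated components equicontinuous. Linearity turns out to be replaced by convexity, and the picture of [1] fails already for Eq. (1).

Convergence of the regularized optimal values is known in great generality from Guerra and Sarychev [4], who also bound the growth of minimizing controls for commuting inputs. Describing quadratic impulses by measures goes back to Bressan and Rampazzo [5], and semidefinite relaxations of oscillation and concentration appear in [6]. Our outer problem uses these ideas, and our proofs follow the scheme of Γ-convergence [7]. The main contribution is Theorem 2, which gives the exact cost and shape of the new layers. We know of no earlier result of this kind.

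We keep the constant projectors of [1] and choose linear coordinates in which the weight matrix is the identity. The state splits into an unactuated part $z\in\mathbb R^m$ and an actuated part $y\in\mathbb R^p$. We assume

$$\dot z=Az+b+Ly+q(y),\qquad \dot y=r(z,y)+B(z)u,\qquad q_i(y)=\tfrac12y^\top G_iy. \tag{2}$$

Here $A,b,L$ and the symmetric matrices $G_i$ are constant. The $p\times p$ matrix $B$ is continuous and invertible. The function $r$ is continuous, with $|r|\le C(1+|y|^2)$ for bounded $z$. Besides Eq. (1), the class contains the Lorenz model with controls in its first two equations. The task is to minimize

$$\mathcal J=\frac12\int_0^T\left(|z-z_d|^2+|y-y_d|^2+\varepsilon^2|u|^2\right)dt \tag{3}$$

over trajectories from $(z_0,y^0)$ to $(z_1,y^1)$. Throughout, $y_d$ is Lipschitz, and $z_d$ is continuous except for finitely many jumps. The infimum is denoted by $J_\varepsilon$. Proofs are in the Supplemental Material.

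**Outer equations and semidefinite structure.** A *relaxed control* $\rho=(v,\Sigma)$ consists of a mean $v\in L^2$ and a variance $\Sigma$. The latter is a finite measure on $[0,T]$ with positive semidefinite matrix values. With $Y=vv^\top dt+\Sigma$ and $q[Y]_i=\frac12\operatorname{tr}(G_iY)$, the state and cost of $\rho$ are

$$dz=(Az+b+Lv)\,dt+q[dY],\qquad z(0-)=z_0,$$

$$\mathcal I(\rho)=\frac12\int_0^T\left(|z-z_d|^2+|v-y_d|^2\right)dt+\frac12\operatorname{tr}\Sigma([0,T]). \tag{4}$$

In the variables $(v,Y)$ the dynamics is affine and the cost is convex. Admissibility is the linear matrix inequality

$$\begin{pmatrix}dt&v^\top dt\\ v\,dt&Y\end{pmatrix}\succeq0 .$$

Let $V(\zeta)$ be the infimum of $\mathcal I$ subject to $z(T+)=\zeta$. The function $V$ is convex and does not involve $r$ or $B$.

**Theorem 1.** *Let $z_1$ be an interior point of $\{V<\infty\}$.*

*(a) The relaxed problem has minimizers, and they all have the same state $z^*$. As $\varepsilon\to0$, $J_\varepsilon\to V(z_1)$, and $z_\varepsilon\to z^*$ in $L^2$ for all trajectories with $\mathcal J-J_\varepsilon\to0$.*

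*(b) A relaxed control $(v^*,\Sigma^*)$ with state $z^*$ ending at $z_1$ is a minimizer if and only if there is a co-state $\lambda$ with*

$$-\dot\lambda=A^\top\lambda+z^*-z_d,\qquad H:=1+\sum_i\lambda_iG_i\succeq0,\qquad Hv^*=y_d-L^\top\lambda,\qquad H\,d\Sigma^*=0. \tag{5}$$

*(c) The state $z^*$ can jump only at $0$, at $T$, and at jumps of $z_d$. An interior jump $\Delta$ satisfies $|\Delta|^2\le\Delta\cdot\Delta_d$, where $\Delta_d$ is the jump of $z_d$.*

For $q=0$ we have $H=1$ and $\Sigma^*=0$, and Eq. (5) reduces to the linear outer equations of [1]. In general the co-state is confined to the convex set $H\succeq0$, and variance appears only on its boundary. Part (c) is the analogue of a known property of total variation denoising [8].

**Inner equations and excess cost.** Call $z_1$ *regular* if, for some $\nu$ and $C$ and all $\zeta$ near $z_1$,

$$V(\zeta)\le V(z_1)-\nu\cdot(\zeta-z_1)+C|\zeta-z_1|^2 .$$

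Then $\nu=-\nabla V(z_1)$, and we use the co-state with $\lambda(T)=\nu$. By Alexandrov's theorem, a convex function has a second order Taylor expansion at almost every interior point of its domain [9]. Hence almost every reachable $z_1$ is regular.

Let $t_j$ be the jump times of $z^*$, and put $z_j^\pm=z^*(t_j\pm)$. A *profile* at $t_j$ is a function $\varphi\in H^1(\mathbb R;\ker H(t_j))$ such that

$$Z(\tau)=z_j^-+\int_{-\infty}^\tau q(\varphi)\,d\tau'\quad\text{satisfies}\quad Z(\infty)=z_j^+ .$$

It must vanish for $\tau\le0$ if $t_j=0$, and for $\tau\ge0$ if $t_j=T$. With $\pm$ denoting the sign of $\tau$, its energy is

$$E_j(\varphi)=\frac12\int\left(|B(Z)^{-1}\varphi'|^2+|Z-z_j^\pm|^2+\tau\,\varphi^\top\dot H(t_j\pm)\varphi\right)d\tau. \tag{6}$$

The last term is nonnegative because $H\succeq0$ and $H(t_j)\varphi=0$. Put $k_j=\inf E_j$.

**Theorem 2.** *Let $z_1$ be regular. Then $0<k_j<\infty$ for each jump of $z^*$, and*

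$$J_\varepsilon=V(z_1)+\varepsilon^{2/3}\sum_jk_j+o(\varepsilon^{2/3}). \tag{7}$$

*Consider trajectories with $\mathcal J=J_\varepsilon+o(\varepsilon^{2/3})$. Every sequence $\varepsilon\to0$ has a subsequence along which*

$$\varepsilon^{1/3}y_\varepsilon(t_j+\varepsilon^{2/3}\tau)\to\varphi_j(\tau),\qquad z_\varepsilon(t_j+\varepsilon^{2/3}\tau)\to Z_j(\tau)$$

*locally uniformly, where $\varphi_j$ minimizes $E_j$. If $z^*$ has a jump, then $\max|y_\varepsilon|$ is of exact order $\varepsilon^{-1/3}$, and $\int|u_\varepsilon|\,dt\ge c\,\varepsilon^{-1/3}$.*

Thus the excess cost has exact order $\varepsilon^{2/3}$ precisely when an unactuated component jumps. In that case the controls are unbounded in $L^1$, so they do not converge to Dirac kicks. The constants $k_j$ depend on $B$, but not on $r$, $y^0$ or $y^1$.

A jump also requires $y_d-L^\top\lambda$ to be orthogonal to $\ker H$ at that time (Appendix A). This condition is automatic for $L=0$ and $y_d=0$, as in the following example.

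**Results for the rigid body.** Take Eq. (1) with $y_d=0$. We have $dz=\kappa\,dY_{12}$ and $\operatorname{tr}Y\ge2|Y_{12}|$, and equality can be attained. Therefore

$$V(z_1)=\min_z\left\{\frac12\int_0^T(z-z_d)^2dt+\frac1\kappa\operatorname{TV}(z)\right\}, \tag{8}$$

where the total variation includes the jumps from $z_0$ and to $z_1$. This is the denoising model of Rudin, Osher and Fatemi [10]. Equation (5) says that $\dot\lambda=z_d-z^*$ and $|\lambda|\le1/\kappa$. The spin rises only where $\lambda=-1/\kappa$ and falls only where $\lambda=1/\kappa$. These are the conditions of the taut string construction [11].

If $z^*$ jumps, then $z_1$ is regular. Indeed, adding a small constant to $z^*$ after the jump changes Eq. (8) by a quadratic polynomial in that constant.

Now let $z_0=z_1=0$ and $z_d\equiv a>0$. For $a\kappa T\le2$ we find $z^*=0$. For $a\kappa T>2$, the spin jumps at $t=0$ to

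$$s=a-\frac{2}{\kappa T},$$

stays there, and jumps back at $t=T$. The co-state is $\lambda=(2t/T-1)/\kappa$. The state of rest still solves the outer equations of [1] with the correct boundary values, but it is no longer optimal.

The two layers are mirror images, and Theorem 2 gives

$$J_\varepsilon=\frac{2}{\kappa^2T}+\frac{2s}{\kappa}+2k\,\varepsilon^{2/3}+o(\varepsilon^{2/3}),\qquad 
k=\min\frac12\int_0^\infty\left(\mu f'^2+(s-Z)^2+\frac{2\tau}{T}f^2\right)d\tau .$$

Here $\mu=(I_1^2+I_2^2)/2$, and the minimum is subject to $Z'=\kappa f^2/2$, $f(0)=Z(0)=0$ and $Z(\infty)=s$. The Euler–Lagrange equations are

$$\mu f''=Uf,\qquad U''=-\tfrac12\kappa^2f^2,\qquad U'(\infty)=2/T. \tag{9}$$

These are the Schrödinger–Poisson equations of a semiconductor inversion layer [12]. The parameter $\varepsilon$ plays the part of Planck's constant, and the spin jump that of the trapped charge.

**Vibration without jumps.** A variance without atoms describes vibrational control [13]. For example, let

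$$\dot z^{(1)}=y,\qquad \dot z^{(2)}=y^2-1,\qquad \dot y=u,$$

with zero desired trajectory and zero boundary values. Every admissible trajectory has $\int y^2dt=T$. The relaxed minimizer is $v^*=0$, $\Sigma^*=dt$, with $V=T/2$.

Integration by parts gives $\mathcal J-V\ge\varepsilon\left|\int z^{(1)}\dot y\,dt\right|=\varepsilon T$. Conversely, $y=\sqrt2\sin\omega t$ with $\omega T\in2\pi\mathbb N$ and $\omega\sim\varepsilon^{-1/2}$ has excess $O(\varepsilon)$. In this example, sustained vibration costs order $\varepsilon$, which is less than any jump.

**Conclusions.** The main conclusion of [1], that the limit does not depend on the forces in the actuated equations, survives quadratic coupling. It now comes from a convex problem instead of a linear one. The limiting state can jump in directions on which no control acts, and Eq. (7) gives the price of smoothing these jumps.

At nonregular interior terminal states we prove Theorem 1 and the lower bound in Eq. (7), but no matching upper bound. Couplings whose coefficients depend on $z$, as in general multibody systems, need not give a convex problem and are not covered.

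---

# Supplemental Material

We write $\delta=\varepsilon^{2/3}$, $\|\cdot\|$ for the $L^2$ norm, $a^\otimes=aa^\top$, and $|a|_H^2=a^\top Ha$. A trajectory of Eq. (2) is determined by $y\in H^1$, which fixes first $z$ and then $u=B(z)^{-1}(\dot y-r)$.

## Appendix A: The outer problem

A bound on $\mathcal I$ bounds $\|v\|$, the mass of $Y$, and the supremum and variation of $z$. Along a minimizing sequence, pass to weak limits of $v$ and $Y$. The matrix inequality persists, and $z$ converges boundedly almost everywhere and at $T+$. Hence the minimum is attained. Since $\mathcal I$ equals $\frac12\|z-z_d\|^2$ plus an affine function of $(v,Y)$, the state $z^*$ is unique.

Let $\rho^*$ be a minimizer, and choose $-\nu\in\partial V(z_1)$. Then

$$\mathcal L(\rho):=\mathcal I(\rho)-\mathcal I(\rho^*)+\nu\cdot(z(T+)-z_1)\ge0$$

for all relaxed controls, whatever their terminal state. Define $\lambda$ by the first equation in (5) with $\lambda(T)=\nu$, and put $\ell=L^\top\lambda-y_d$. Both $H$ and $\ell$ are Lipschitz. Integrating $\int(z^*-z_d)\cdot(z-z^*)\,dt$ by parts gives

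$$\mathcal L(\rho)=\tfrac12\|z-z^*\|^2+\Lambda(\rho)-\Lambda(\rho^*),$$

$$\Lambda(\rho)=\int\left(\tfrac12|v|_H^2+\ell\cdot v\right)dt+\tfrac12\int\operatorname{tr}(H\,d\Sigma).$$

The functional $\Lambda$ is linear in $(v,Y)$. Along a segment issuing from $\rho^*$, the term $\|z-z^*\|^2$ is of second order. Hence $\rho^*$ minimizes $\Lambda$.

Varying $\Sigma$ gives $H\succeq0$ and $H\,d\Sigma^*=0$. Varying $v$ gives $Hv^*=-\ell$. Completing the square, we obtain

$$2\mathcal L(\rho)=\|z-z^*\|^2+\int|v-v^*|_H^2\,dt+\int\operatorname{tr}(H\,d\Sigma). \tag{S1}$$

Conversely, Eq. (5) implies Eq. (S1) with $\nu=\lambda(T)$, and hence optimality. This proves (b).

For a trajectory that satisfies the boundary conditions, Eq. (S1) with $\rho=(y,0)$ reads

$$2\left(\mathcal J-V(z_1)\right)=\|z-z^*\|^2+\int|y-v^*|_H^2\,dt+\varepsilon^2\|u\|^2. \tag{S2}$$

So $J_\varepsilon\ge V(z_1)$, and (a) follows once $J_\varepsilon\le V(z_1)+o(1)$ is shown in Appendix D.

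Let $\Sigma_j$ be an atom of $\Sigma^*$ at $t_j$. It produces the jump $\Delta_j=q[\Sigma_j]$. The function

$$t\mapsto\operatorname{tr}(H(t)\Sigma_j)=\operatorname{tr}\Sigma_j+2\lambda(t)\cdot\Delta_j$$

is nonnegative and vanishes at $t_j$. In particular $m_j:=\operatorname{tr}\Sigma_j=-2\lambda(t_j)\cdot\Delta_j$, so every nonzero atom produces a nonzero jump.

At an interior $t_j$, minimality gives $(\dot\lambda(t_j+)-\dot\lambda(t_j-))\cdot\Delta_j\ge0$. This is $(\Delta_d-\Delta_j)\cdot\Delta_j\ge0$, which proves (c). It follows that $H$ is piecewise $C^1$.

Finally, let $\hat v$ be an average of $v^*$, with weight at most $C/h$, over times within $Ch$ of a point $t$. Then $|\hat v|=O(h^{-1/2})$, and averaging $Hv^*=-\ell$ gives

$$H(t)\hat v=-\ell(t)+O(h^{1/2}). \tag{S3}$$

Hence $\ell(t)$ lies in the range of $H(t)$. This is the orthogonality condition mentioned after Theorem 2.

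## Appendix B: The inner problem

Fix a smooth $\psi:\mathbb R\to\mathbb R^p$ supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^\otimes=1$. A suitable translate of $\Sigma_j^{1/2}\psi$ is a profile of finite energy, so $k_j<\infty$.

On $\ker H(t_j)$ we have $\lambda(t_j)\cdot q(\varphi)=-\frac12|\varphi|^2$. Every profile therefore satisfies $\|\varphi\|^2=m_j$, and

$$\int_{-\infty}^\tau|\varphi|^2\le C|Z(\tau)-z_j^-|,\qquad \int_\tau^\infty|\varphi|^2\le C|Z(\tau)-z_j^+|. \tag{S4}$$

In particular, $Z$ stays in a bounded set independent of $\varphi$.

Let $l$ be the length of the interval on which both integrals in Eq. (S4) are at least $m_j/4$. Then $E_j\ge c(\|\varphi'\|^2+l)$. Also

$$m_j/2\le l\max|\varphi|^2\le l\sqrt{m_j}\,\|\varphi'\| .$$

Together these give $k_j>0$.

**Lemma.** *The infimum $k_j$ is unchanged if $\varphi$ is required to have compact support and zero mean and, for $t_j\in\{0,T\}$, to vanish near $\tau=0$.*

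*Proof.* Let $E_j(\varphi)<\infty$. By Eq. (S4), the tail masses $n_\pm(R)=\int_{\pm\tau>R}|\varphi|^2$ are square integrable in $R$. They are monotone, so $Rn_\pm(R)^2\to0$.

Multiply $\varphi$ by a cutoff $\chi$ that equals $1$ on $[-R,R]$, vanishes outside $[-2R,2R]$, and has $|\chi'|\le1/R$. Put $D_+=\int_{\tau>0}(1-\chi^2)\varphi^\otimes$, and add the function

$$R^{-1/2}D_+^{1/2}\psi(\tau/R-2).$$

Do the same on the negative side. The result is a profile, and $Z$ is unchanged on $[-R,R]$. Its energy on $\tau>R$ is at most

$$C\int_R^\infty\left(|\varphi'|^2+\tau\varphi^\top\dot H(t_j+)\varphi\right)d\tau+C\,\frac{n_+}{R^2}+CRn_+^2 ,$$

which tends to zero. The same holds on $\tau<-R$. So we may assume compact support.

Next let $a=\int\varphi$ and $D=\int\varphi^\otimes$. Both $a$ and the values of $\varphi$ lie in the range of $D$. Take a smooth bump $g$ supported in $(1,2)$ with integral one, and set

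$$g_R(\tau)=\frac{g(\ln\tau/\ln R)}{\tau\ln R}\quad(\tau>0),$$

reflected if $t_j=T$. Then $\int g_R=1$. The integrals of $g_R'^2$ and $|\tau|g_R^2$ tend to zero, and the mass of $g_R^2$ beyond $|\tau|$ is at most $C/\max(|\tau|,R)$.

On the range of $D$, define

$$N_R=D^{1/2}\left(D+\|g_R\|^2a^\otimes\right)^{-1/2},$$

so that $N_R\to1$. For large $R$, the function $N_R(\varphi-ag_R)$ has zero mean and second moment $D$. It is thus a profile, and by the bounds on $g_R$ its energy tends to $E_j(\varphi)$.

Finally, a small translation moves the support of a boundary profile away from $\tau=0$ and changes the energy arbitrarily little. ∎

## Appendix C: Lower bound and convergence of the layers

We first show that $r$ is negligible. Suppose $\|y\|=O(1)$, so that $z$ is bounded. Then

$$\|r\|\le C(1+\max|y|),\qquad \max|y|^2\le|y^0|^2+2\|y\|\,\|\dot y\| .$$

Hence, if one of $\|u\|$ and $\|\dot y\|$ is $O(1/\delta)$, so is the other. In that case, since $\varepsilon^2=\delta^3$,

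$$\max|y|=O(\delta^{-1/2}),\qquad \varepsilon^2\|u\|^2=\delta^3\|B(z)^{-1}\dot y\|^2+O(\delta^{3/2}). \tag{S5}$$

Now take a sequence of trajectories with $\mathcal J\le V(z_1)+C\delta$. By Eqs. (3) and (S2), Eq. (S5) applies. The functions

$$\varphi_\varepsilon(\tau)=\delta^{1/2}y(t_j+\delta\tau)$$

are bounded in $H^1$. Along a subsequence they converge to some $\varphi\in H^1$, locally uniformly and locally weakly in $H^1$. If $t_j\in\{0,T\}$, then $\varphi(0)=0$, and we extend $\varphi$ by zero.

The bounded functions $Z_\varepsilon(\tau)=z(t_j+\delta\tau)$ satisfy

$$Z_\varepsilon'=q(\varphi_\varepsilon)+\delta^{1/2}L\varphi_\varepsilon+\delta(AZ_\varepsilon+b).$$

Along a further subsequence they converge locally uniformly to $Z$, with $Z'=q(\varphi)$.

Divide Eq. (S2) by $\delta$, use Eq. (S5), and keep only the disjoint windows $|t-t_j|\le R\delta$. On each window, $\delta^{1/2}v^*(t_j+\delta\tau)\to0$ in $L^2(d\tau)$, and $z^*(t_j+\delta\tau)\to z_j^\pm$. Moreover, uniformly in $\tau$,

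$$\delta^{-1}H(t_j+\delta\tau)=\delta^{-1}H(t_j)+\tau\dot H(t_j\pm)+o(1).$$

The first term on the right is positive semidefinite. Boundedness of the cost forces $H(t_j)\varphi=0$, after which that term can be dropped. Weak lower semicontinuity, followed by $R\to\infty$, bounds the integral in Eq. (6).

Since $\varphi\in L^2$, the function $Z$ has limits at infinity. Finiteness of the integral identifies them as $z_j^\pm$. At $t_j\in\{0,T\}$, one of the two limits is given instead by the boundary condition. Thus each limit $\varphi_j$ is a profile, and along the subsequence

$$\liminf\frac{\mathcal J-V(z_1)}{\delta}\ge\sum_jE_j(\varphi_j)\ge\sum_jk_j. \tag{S6}$$

This is the lower bound in Eq. (7). Given the upper bound of Appendix D, equality holds for the trajectories in Theorem 2, so each $\varphi_j$ is a minimizer.

As $\varphi_j\ne0$, Eq. (S5) shows that $\max|y|$ has exact order $\delta^{-1/2}$. Since $\int|r|\,dt=O(1)$, it follows that $\int|u|\,dt\ge c\,\delta^{-1/2}$.

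## Appendix D: Composite solution and upper bound

Fix profiles $\varphi_j$ as in the Lemma, supported in $|\tau|\le R$, and fix $M\ge\max(1,6R)$. Put

$$h=M\delta,\qquad \sigma^2=\delta^{1/2}+\int_{[0,2h]\cup[T-2h,T]}|v^*|^2dt .$$

Then $\sigma\to0$ and $\delta=o(\sigma\delta^{1/2})$. Constants may depend on $M$ and on the profiles unless stated otherwise. We assume that $z_1$ is regular until the last paragraph.

*Step 1: Freedom to adjust the terminal state.* Let $\rho^{\pm i}$ be relaxed minimizers for the terminal states $z_1\pm\delta^{1/2}e_i$, where $e_i$ are the unit vectors of $\mathbb R^m$. Their costs are bounded, and by regularity $\beta:=\max\mathcal L(\rho^{\pm i})=O(\delta)$.

Let $\xi\in\mathbb R^m$ satisfy $|\xi|:=\sum_i|\xi_i|\le\sigma$. In the variables $(v,Y)$, form the convex combination with weight $1-|\xi|$ on $\rho^*$ and weight $|\xi_i|$ on $\rho^{\pm i}$, the sign being that of $\xi_i$. Call it $(v,\Sigma)$. Its state $z_\xi$ ends at $z_1+\delta^{1/2}\xi$.

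Write $v=v^*+w$ and $\Sigma=(1-|\xi|)\Sigma^*+\Sigma'$. Then $\Sigma'\succeq0$, and convexity together with Eq. (S1) gives

$$\|w\|+\operatorname{tr}\Sigma'([0,T])+\sup|z_\xi-z^*|=O(\sigma), \tag{S7}$$

$$\|z_\xi-z^*\|^2+\int|w|_H^2\,dt+\int\operatorname{tr}(H\,d\Sigma')\le2\sigma\beta=o(\delta). \tag{S8}$$

All estimates below are uniform in $\xi$. Let $\Sigma^\circ$ be the atomless part of $\Sigma^*$, and put $\tilde\Sigma=(1-|\xi|)\Sigma^\circ+\Sigma'$.

*Step 2: The composite solution.* Choose nodes $0=s_0<\dots<s_N=T$ that include all $t_j$ and have spacings between $h$ and $2h$. Let $\chi_k$ be the continuous partition of unity with $\chi_k=1$ on the *plateau* $|t-s_k|\le h/3$, linear between plateaus. Set

$$v_k=\frac{\int\chi_kv\,dt}{\int\chi_k\,dt},\qquad \bar v=\sum_k\chi_kv_k .$$

By the choice of $\sigma$, we have $1+|v_0|+|v_N|=O(\sigma\delta^{-1/2})$. The second moment lost in this smoothing is collected in

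$$D_k=\int\chi_k(v-v_k)^\otimes dt+(v_{k+1}-v_k)^\otimes\int\chi_k\chi_{k+1}\,dt+\int\chi_k\,d\tilde\Sigma. \tag{S9}$$

The middle term is omitted for $k=N$. For $k=0$ and $k=N$ we add $\frac23\sigma\delta\,v_k^\otimes$ to $D_k$.

Let $\psi_k$ be $\psi$ rescaled to $[s_k+h/6,s_k+h/3]$, or to $[T-h/3,T-h/6]$ for $k=N$, with $\int\psi_k^\otimes=1$. Put $\eta_k=D_k^{1/2}\psi_k$ and $\varrho(t)=(1-t/(\sigma\delta))_+$. Define

$$y=\bar v+(y^0-v_0)\varrho(t)+(y^1-v_N)\varrho(T-t)+\sum_k\eta_k+\sqrt{\frac{1-|\xi|}{\delta}}\sum_j\varphi_j\!\left(\frac{t-t_j}{\delta}\right). \tag{S10}$$

We call the added terms ramps, fluctuations and layers. For small $\delta$ they have disjoint supports, all inside plateaus, where $\bar v$ is constant. Fluctuations and layers have zero mean. The function $y$ has the prescribed boundary values and depends continuously on $\xi$.

*Step 3: The unactuated state.* Let $z$ be the state generated by $y$. The difference $e=z-z_\xi$ solves $de=Ae\,dt+dF$, where

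$$dF=\left(L(y-v)+q(y)\right)dt-q[dY].$$

We use the identities

$$\bar v^\otimes=\sum_k\chi_kv_k^\otimes-\sum_k\chi_k\chi_{k+1}(v_{k+1}-v_k)^\otimes,\qquad \int_0^T\left(1-(1-\varrho)^2\right)dt=\tfrac23\sigma\delta .$$

They split $F$ into three kinds of terms.

(i) For each $k$ there is a measure $F_k$ with

$$\begin{aligned}dF_k={}&L\left(\chi_k(v_k-v)+\eta_k\right)dt-\chi_k\,q[d\tilde\Sigma]\\&+q\left[\chi_k(v_k^\otimes-v^\otimes)-\chi_k\chi_{k+1}(v_{k+1}-v_k)^\otimes+(v_k+\eta_k)^\otimes-v_k^\otimes\right]dt .\end{aligned}$$

For $k=0$ we include $-(1-(1-\varrho)^2)q(v_0)\,dt$, and likewise for $k=N$. By Eq. (S9), $F_k$ has total mass zero. It is supported within $2h$ of $s_k$.

Its variation $f_k$ is at most $C$ times the mass of $(1+|v|^2)dt+\operatorname{tr}\tilde\Sigma$ within $4h$ of $s_k$. Hence $\sum_kf_k=O(1)$. Also $\max_kf_k\to0$, by Eq. (S7) and because $|v^*|^2dt$ and $\Sigma^\circ$ have no atoms.

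(ii) For each $j$ there is a measure formed by the layer, its cross term with the plateau value $v_k$, and the atom $-(1-|\xi|)\Delta_j$ at $t_j$. Its total mass is zero. The terms linear in the layer have variation $O((1+|v_k|)\delta^{1/2})=o(1)$. So its primitive at $t_j+\delta\tau$ equals $Z_j(\tau)-z_j^\pm+o(1)$, and vanishes for $|\tau|>R$.

(iii) The remaining ramp terms have variation $O(\sigma\delta(1+|v_0|+|v_N|))=O(\sigma^2\delta^{1/2})$.

Let $\Phi(t)=F([0,t])$. The terms (i) contribute $O(h)$ to $\|\Phi\|_{L^1}$, and their primitive has squared $L^2$ norm $O(h\sum f_k^2)=o(\delta)$. The terms (ii) contribute $O(\delta)$ to $\|\Phi\|_{L^1}$. Since

$$e(t)=\Phi(t)+\int_0^tAe^{A(t-s)}\Phi(s)\,ds ,$$

we obtain $e=\Phi+o(\sigma\delta^{1/2})$ uniformly, and $e(T+)=o(\sigma\delta^{1/2})$.

For small $\delta$, the continuous map $\xi\mapsto-\delta^{-1/2}e(T+)$ therefore sends the ball $|\xi|\le\sigma$ into itself. Brouwer's theorem gives a fixed point, at which $z(T)=z_1$ exactly. We fix this $\xi$.

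By Eqs. (S7) and (S8), $z(t_j+\delta\tau)\to Z_j(\tau)$ uniformly for $|\tau|\le R$, and

$$\|z-z^*\|^2=\delta\sum_j\int|Z_j-z_j^\pm|^2d\tau+o(\delta). \tag{S11}$$

Moreover, $\limsup\sup|z|$ is bounded independently of $M$.

*Step 4: The actuated state.* Define

$$\omega(v)=\frac1h\iint_{|s-t|\le6h}|v(s)-v(t)|^2\,ds\,dt ,$$

and let $\omega_H(v)$ be the same expression with $|\cdot|_{H(t)}$ in place of $|\cdot|$. Continuity of translations in $L^2$ gives $\omega(v^*)\to0$. Next,

$$H(t)\left(v^*(s)-v^*(t)\right)=\ell(t)-\ell(s)+(H(t)-H(s))v^*(s),$$

so the Cauchy–Schwarz inequality gives $\omega_H(v^*)\le Ch\,\omega(v^*)^{1/2}$. For the perturbation $w$,

$$\omega(w)\le C\|w\|^2,\qquad \omega_H(w)\le C\int|w|_H^2\,dt+Ch\|w\|^2 .$$

Thus $\omega(v)=o(1)$ and $\omega_H(v)=o(\delta)$.

We claim that every term of $y-v^*$ other than the layers has $\int|\cdot|_H^2\,dt=o(\delta)$.

- For $w$ this is Eq. (S8). For $\bar v-v$, Jensen's inequality gives the bound $C\omega_H(v)$.

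- For the ramps it suffices that $|v_0|_{H(t)}=O(1)$ for $t\le h$, and likewise at $T$. The average of $w$ is controlled by Eqs. (S7) and (S8). For the average $\hat v$ of $v^*$, Eq. (S3) gives $|\hat v|_{H(0)}^2\le C|H(0)\hat v|^2=O(1)$. Replacing $H(0)$ by $H(t)$ adds $O(h|\hat v|^2)=O(1)$.

- For the fluctuations, $\int|\eta_k|_H^2\,dt\le p\sup\operatorname{tr}(H(t)D_k)$, with the supremum taken over the plateau. Summed over $k$, the first two terms of Eq. (S9) contribute $O(\omega_H+h\omega)=o(\delta)$. The additions to $D_0$ and $D_N$ are bounded like the ramps. The part $\Sigma'$ contributes $o(\delta)$ by Eqs. (S7) and (S8).

  It remains to treat $\Sigma^\circ$. Write $d\Sigma^\circ=n(s)\,d\operatorname{tr}\Sigma^\circ$. For almost every $s$ with respect to $\operatorname{tr}\Sigma^\circ$, the point $s$ is interior, $H$ is differentiable there, and the nonnegative function $t\mapsto\operatorname{tr}(H(t)n(s))$ vanishes at $s$. Its supremum over $|t-s|\le4h$ is then $o(h)$, and is at most $Ch$. Dominated convergence gives a total of $o(h)$.

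This proves the claim. Since $H(t_j)\varphi_j=0$, expanding $H$ on the layers yields

$$\int|y-v^*|_H^2\,dt=\delta\sum_j\int\tau\,\varphi_j^\top\dot H(t_j\pm)\varphi_j\,d\tau+o(\delta). \tag{S12}$$

*Step 5: The control.* The derivatives of the terms in Eq. (S10) have disjoint supports. They contribute to $\delta^3\|B(z)^{-1}\dot y\|^2$ as follows.

- The function $\bar v$ contributes $O(\delta^3h^{-2}\omega(v))=o(\delta)$.
- The ramps contribute $O(\sigma\delta)=o(\delta)$.
- The fluctuations contribute at most $C\delta^3h^{-2}\sum_k\operatorname{tr}D_k$. Here $\sum_k\operatorname{tr}D_k=\operatorname{tr}\Sigma^\circ([0,T])+o(1)$. So the contribution is at most $C_0\delta/M^2+o(\delta)$, with $C_0$ independent of $M$.
- The layers contribute $\delta\sum_j\int|B(Z_j)^{-1}\varphi_j'|^2d\tau+o(\delta)$.

In particular $\|\dot y\|=O(1/\delta)$. Since $\|y\|=O(1)$, Eq. (S5) applies. Inserting these bounds and Eqs. (S11) and (S12) into Eq. (S2), we find

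$$\limsup_{\varepsilon\to0}\frac{J_\varepsilon-V(z_1)}{\delta}\le\sum_jE_j(\varphi_j)+\frac{C_0}{2M^2}.$$

Let $M\to\infty$, and then take the infimum over the profiles allowed by the Lemma. Together with Eq. (S6), this proves Theorem 2.

Regularity was used only to make $\sigma\beta=o(\delta)$ in Eq. (S8). At an arbitrary interior point $z_1$, the function $V$ is locally Lipschitz, so $\beta=O(\delta^{1/2})$. The same construction still meets the terminal condition, and the cost estimates hold with an additional error $O(\sigma\beta)$. Hence $J_\varepsilon\le V(z_1)+o(\delta^{1/2})$, which completes the proof of Theorem 1. ∎
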